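# Infinite Regresses and Circles of Antecedent-Nested Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized probabilistic modus ponens arises when the antecedent of a conditional is replaced by a conditional event. We ask what happens if this replacement is repeated without end: does the prevision of $C_1|(C_2|(\cdots|(C_n|A)))$ tend to a limit which is independent of $A$? We consider unconditional consequents and antecedents of positive prevision. If $\inf_k P(C_kC_{k+1})>1/2$, such limits exist at all levels of the nesting if and only if $\sum_k P(C_k\triangle C_{k+1})=\infty$ or $P(C_k)\to1$. Under the same hypothesis, a finite circle of conditionals has a unique solution up to null events, unless its length is even and its consequents all coincide. Curry's conditional "if this conditional holds, then $C$" has prevision $\sqrt{P(C)}$ whenever $P(C)>0$. Without the hypothesis, suitable finite nestings approximate every continuous $[0,1]$-valued function of $P(A)$. Moreover, the previsions of a periodic regress can follow any pattern of high and low values, even when each consequent has probability above $1/2$.

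## 1 Introduction

Modus ponens detaches the consequent of a conditional from its antecedent, and that antecedent may itself be a conditional. Sanfilippo, Pfeifer, and Gilio [13] treated this case within the theory of conditional random quantities [7]. For logically independent events they obtained the following rule, with best possible bounds.

> **Generalized probabilistic modus ponens.** The assessments $P(A|H)=x$ and $\mathbb P[C|(A|H)]=y$ yield $xy\le P(C)\le xy+1-x$.

The new premise $A|H$ again has an antecedent, which can again be replaced by a conditional. This leads to two kinds of nesting which never reach an unconditional antecedent.

> **Regress.** $X_1=C_1|X_2,\quad X_2=C_2|X_3,\quad X_3=C_3|X_4,\ \dots$
>
> **Circle.** $X_1=C_1|X_2,\quad X_2=C_2|X_3,\ \dots,\ X_n=C_n|X_1$.

In both, $X_{k+1}$ and $X_k$ are the premises of a modus ponens with conclusion $C_k$. The circle of length one is Curry's conditional [5], which serves as both premises at once. In this paper we ask whether the joint probabilities of the conclusions determine the previsions of such premises.

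In the setting of coherence, later work has studied conjunctions as antecedents [8], antecedent-nested conditionals and latent information [12], and alternative notions of iteration [4]. The agreement between nested and non-nested bounds found in [13] has recently been obtained also for weak contraposition [3]. These results concern one level of iteration. Finite nestings of greater depth receive probabilities in the product-space approach of van Fraassen [14] (see Kaufmann [10]), and general forms of iteration are listed as future work in [6]. We know of no earlier study of the limit of infinite depth for these conditional random quantities.

The closest precedent for our question is the work of Atkinson and Peijnenburg [1]. They consider regresses and loops of events with given conditional probabilities $P(E_k|E_{k+1})$ and $P(E_k|\overline E_{k+1})$, and show that the influence of the last event usually fades away. A related question for rules with nested exceptions is studied in [9]. The recursion in [1] is affine and acts on a single number. Ours is nonlinear and acts on a random quantity, and it can amplify differences as well as damp them.

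We proceed as follows. Section 2 fixes notation and defines nested conditionals. Section 3 proves an estimate for the influence of the innermost antecedent, valid when all previsions stay above $1/2$. Section 4 uses it to answer the question when the probabilities $P(C_kC_{k+1})$ are bounded below by a constant greater than $1/2$. Section 5 proves the approximation theorem and shows that the weaker condition $P(C_k)>1/2$ is not enough. Section 6 lists some open problems.

## 2 Preliminary notions

We use the same symbol for an event and its indicator. We write $AB$, $A\vee B$, $\overline A$, and $A\triangle B$ for conjunction, disjunction, negation, and symmetric difference, and $\Omega$ for the sure event. Throughout, $P$ is a coherent probability on an algebra containing the events under consideration, and $\mathbb P$ is the associated prevision. Random quantities have finitely many values, and $\|Z\|=\mathbb P(|Z|)$.

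### 2.1 Iterated conditionals with an unconditional consequent

**Definition 1.** An *antecedent* is a random quantity $X$ with values in $[0,1]$ and $\mathbb P(X)>0$. For an event $C$ we set
$$C|X=CX+\mu(1-X),\qquad \mu=\frac{\mathbb P(CX)}{\mathbb P(X)}.\tag{1}$$

This $\mu$ is the only number for which the right-hand side has prevision $\mu$. It is also Zadeh's probability of $C$ given the fuzzy event $X$ [15].

If $X$ is an event, (1) is the usual conditional event. If $X=A|H$, then $CX=C\wedge(A|H)$ and $1-X=\overline A|H$, so (1) is the iterated conditional of [13, Definition 3]. We apply the same formula at every depth.

The assessments so obtained are coherent. Indeed, the gain of finitely many bets has the form $\sum_i s_i(C_i-\mu_i)X_i$. It has prevision zero and vanishes when all the $X_i$ vanish. The event that some $X_i$ is positive has positive probability, so on this event the gain cannot be always positive or always negative.

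### 2.2 Chains

**Definition 2.** The *chain* with consequents $C_1,\dots,C_n$ and innermost antecedent $X$ consists of
$$X_{n+1}=X,\qquad X_k=C_k|X_{k+1}\quad(k=n,\dots,1).$$
We write $x_k=\mathbb P(X_k)$ and $\langle C_1,\dots,C_n;X\rangle=X_1$. The chain is *defined* if $x_2,\dots,x_{n+1}$ are positive.

Thus the conditional premise of the generalized modus ponens is $\langle C,A;H\rangle$.

**Remark 1.** Formula (1) is affine in $X$ once $\mu$ is known. By induction, the numbers $x_k$ therefore depend on $X$ only through the previsions $\mathbb P(EX)$, where $E$ ranges over the constituents generated by $C_1,\dots,C_n$. In particular, an event $A$ which is stochastically independent of these constituents yields the same $x_k$ as the constant $P(A)$.

## 3 Some results on antecedent-nested conditionals

We first collect some elementary identities. Then we compare two chains with the same consequents.

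**Proposition 1.** *Let $X$ be an antecedent and $X'=C|X$, with previsions $x$ and $x'$. Then $X'=x'+(C-x')X$, that is,*
$$1-X'=(1-x')(1-X)\ \text{ on } C,\qquad X'=x'(1-X)\ \text{ on }\overline C.\tag{2}$$
*Moreover,*
$$xx'\le P(C)\le xx'+1-x.\tag{3}$$
*If $x'>0$, then for every event $D$*
$$\mathbb P(D|X')=x\,\frac{\mathbb P(DCX)}{\mathbb P(CX)}+\mathbb P[D(1-X)]\ \ge\ P(CD).\tag{4}$$

*Proof.* The first assertion rewrites (1). Formula (3) follows from $P(C)=xx'+\mathbb P[C(1-X)]$. For the equality in (4), divide $\mathbb P(DX')=\mathbb P(DCX)+x'\,\mathbb P[D(1-X)]$ by $x'=\mathbb P(CX)/x$. The inequality holds because $X'\ge x'C$. ∎

The bounds (3) are those of modus ponens. When $X$ is an event, the equality in (4) is an instance of the updating rule which Bradley calls Adams conditioning [2].

**Remark 2.** By (4), a chain is defined whenever $\mathbb P(C_nX)>0$ and $P(C_kC_{k+1})>0$ for all $k<n$. In every defined chain, $x_k\ge P(C_kC_{k+1})$ for $k<n$.

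**Theorem 1.** *Let $0<\gamma\le1/2$. Let $(X_k)$ and $(Y_k)$ be two chains with consequents $C_1,\dots,C_n$, whose previsions satisfy $x_k,y_k\ge\frac12+\gamma$ for $k=1,\dots,n+1$. Then*
$$\|X_1-Y_1\|\le 3\,e^{-\gamma V/40}\,\|X_{n+1}-Y_{n+1}\|,\qquad V=\sum_{k=1}^{n-1}P(C_k\triangle C_{k+1}).$$

*Proof.* We dominate the difference of the two chains by a positive linear recursion. We then show that this recursion loses mass, by a minorization in the style of Doeblin's argument for Markov chains.

*Step 1: domination.* Put $D_k=X_k-Y_k$. By Proposition 1,
$$D_k=(C_k-x_k)D_{k+1}+(x_k-y_k)(1-Y_{k+1}).$$
Taking previsions gives $(x_k-y_k)\,y_{k+1}=\mathbb P[(C_k-x_k)D_{k+1}]$.

Let $W_k=1-\gamma C_k$. Since $1-x_k\le x_k-2\gamma$, we have $|C_k-x_k|\le x_kW_k$. Hence
$$|D_k|\le\frac{x_k}{y_{k+1}}\Big(y_{k+1}W_k|D_{k+1}|+(1-Y_{k+1})\,\mathbb P(W_k|D_{k+1}|)\Big).$$
Define $F_{n+1}=|D_{n+1}|$ and
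$$F_k=y_{k+1}W_kF_{k+1}+(1-Y_{k+1})\,\mathbb P(W_kF_{k+1}),$$
and write $f_k=\mathbb P(F_k)$. By descending induction, $|D_k|\le F_k\prod_{j=k}^n x_j/y_{j+1}$. In particular,
$$\|D_1\|\le\pi f_1,\qquad \pi=\prod_{j=1}^n\frac{x_j}{y_{j+1}}.\tag{5}$$

*Step 2: loss of mass.* Taking previsions in the definition of $F_k$, we obtain
$$f_k=\mathbb P(W_kF_{k+1})=f_{k+1}-\gamma\,\mathbb P(C_kF_{k+1})\le f_{k+1}.\tag{6}$$
As $y_{k+1}W_k\ge1/4$, it follows that
$$F_k\ge\tfrac14F_{k+1}+f_k(1-Y_{k+1}).\tag{7}$$
By (2), $Y_{k+1}+Y_{k+2}\le1$ on $\overline C_{k+1}$. Applying (7) twice, we get for $k\le n-1$
$$F_k\ge\tfrac14f_k\,(2-Y_{k+1}-Y_{k+2})\ge\tfrac14f_k\,\overline C_{k+1}.$$
Consequently, for $k\le n-3$,
$$F_{k+1}\ge\tfrac14f_{k+1}\overline C_{k+2}\qquad\text{and}\qquad F_{k+1}\ge\tfrac14F_{k+2}\ge\tfrac1{16}f_{k+1}\overline C_{k+3}.$$
We average these inequalities with weights $1/5$ and $4/5$ and substitute in (6). This gives
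$$f_k\le f_{k+1}\Big(1-\frac{\gamma s_k}{20}\Big),\qquad s_k=P(C_k\overline C_{k+2})+P(C_k\overline C_{k+3}).$$
With $S=\sum_{k=1}^{n-3}s_k$, formula (5) becomes
$$\|D_1\|\le\pi\,e^{-\gamma S/20}\,\|D_{n+1}\|.\tag{8}$$

*Step 3: the constants.* Exchanging the two chains shows that (8) also holds with $\pi'=\prod_j y_j/x_{j+1}$ in place of $\pi$. Since
$$\pi\pi'=\frac{x_1y_1}{x_{n+1}y_{n+1}}\le4,$$
we may replace $\pi$ by $2$ in (8).

It remains to compare $S$ with $V$. We have
$$P(C_{k+2}\triangle C_{k+3})\le P(C_k\triangle C_{k+2})+P(C_k\triangle C_{k+3}),$$
$$P(C_k\triangle C_{k+r})=2P(C_k\overline C_{k+r})+P(C_{k+r})-P(C_k).$$
When summed over $k=1,\dots,n-3$, the differences $P(C_{k+r})-P(C_k)$ telescope to at most $r$. The first two terms of $V$ add up to at most $2$. Thus $V\le2S+7$, which is trivially true also for $n\le3$. The assertion follows because $2e^{7\gamma/40}<3$. ∎

## 4 Infinite regresses and circles

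### 4.1 Regresses

**Definition 3.** Let $C_1,C_2,\dots$ be events with $P(C_kC_{k+1})>0$ for all $k$. Their regress is *determinate* if for every $m$ there is a number $x_m^*$ such that
$$\lim_{n\to\infty}\mathbb P\langle C_m,\dots,C_n;X^{(n)}\rangle=x_m^*$$
for every choice of antecedents $X^{(n)}$ with $\mathbb P(C_nX^{(n)})>0$.

**Theorem 2.** *Assume that $\inf_kP(C_kC_{k+1})>1/2$. Then the regress is determinate if and only if*
$$\sum_{k=1}^\infty P(C_k\triangle C_{k+1})=\infty\qquad\text{or}\qquad\lim_{k\to\infty}P(C_k)=1.\tag{9}$$
*If (9) fails, then for all large $m$ even the sequence $\mathbb P\langle C_m,\dots,C_n;\Omega\rangle$ has no limit.*

*Proof.* Write the infimum as $\frac12+\gamma$, and put $d_k=P(C_k\triangle C_{k+1})$.

*Case (i): (9) holds.* Fix $m$. Let $I_n$ be the set of values of $\mathbb P\langle C_m,\dots,C_n;X\rangle$, where $X$ ranges over the antecedents with $\mathbb P(C_nX)>0$. These sets are nonempty. They decrease with $n$, because $\mathbb P(C_{n+1}X)>0$ implies $\mathbb P[C_n\cdot(C_{n+1}|X)]>0$ by (4).

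Let $n\ge m+2$, and consider two such chains $(X_k)$ and $(Y_k)$. By Remark 2, Theorem 1 applies to the consequents $C_m,\dots,C_{n-2}$ with innermost antecedents $X_{n-1}$ and $Y_{n-1}$. Moreover,
$$\|X_{n-1}-Y_{n-1}\|\le(1-x_{n-1})+(1-y_{n-1})\le2\big(1-P(C_{n-1}C_n)\big).$$
Therefore
$$\operatorname{diam}I_n\le6\,\big(1-P(C_{n-1}C_n)\big)\exp\Big(-\frac\gamma{40}\sum_{k=m}^{n-3}d_k\Big).\tag{10}$$
Under either alternative in (9) this tends to $0$. Hence the closures of the sets $I_n$ shrink to one point $x_m^*$.

*Case (ii): (9) fails.* Then $r_k=\sum_{j\ge k}d_j$ tends to $0$. Since $|P(C_k)-P(C_{k+1})|\le d_k$, the probabilities $P(C_k)$ converge, and their limit is less than $1$. So for all large $m$ we have $r_m<1/2$ and $P(C_m)<(1-2r_m)^2$.

Fix such an $m$ and take $X_{n+1}=\Omega$. All previsions in the chain exceed $1/2$. For $m\le k\le n-1$, formula (2) gives
$$(1-x_k)\,x_{k+1}=\mathbb P(\overline C_kX_{k+1})\le d_k+\mathbb P(\overline C_{k+1}X_{k+1})\le d_k+x_{k+1}(1-x_{k+2}).$$
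Thus $1-x_k\le2d_k+(1-x_{k+2})$. As $x_{n+1}=1$, we obtain $x_k\ge1-2r_k$ whenever $n+1-k$ is even.

If $n+1-m$ is even, then $x_m\ge1-2r_m$. If it is odd, then by (3)
$$x_m\le\frac{P(C_m)}{x_{m+1}}\le\frac{P(C_m)}{1-2r_m}<1-2r_m.$$
Neither bound depends on $n$, so $x_m$ does not converge. ∎

**Remark 3.** The hypothesis of Theorem 2 holds whenever $\inf_kP(C_k)>3/4$, whatever the dependence among the consequents. Formula (10) then bounds the error made by cutting a determinate regress at depth $n$.

### 4.2 Circles

From now on, when dealing with circles, we read indices modulo $n$. We also identify events, or random quantities, which differ only on an event of probability zero. A *solution* of the circle with consequents $C_1,\dots,C_n$ is a family of antecedents $X_1,\dots,X_n$ with $X_k=C_k|X_{k+1}$ for all $k$.

**Theorem 3.** *Assume that $P(C_kC_{k+1})>0$ for all $k$.*

1. *The circle has a solution.*
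2. *If the consequents are not all equal, at most one solution has all its previsions greater than $1/2$. If in addition $P(C_kC_{k+1})>1/2$ for all $k$, the solution is unique.*
3. *Suppose that all consequents equal $C$, and let $c=P(C)$. If $c=1$, the only solution is $X_k=1$. If $c<1$, put*
$$K_a=C+\frac{a-c}{1-c}\,\overline C\qquad(c\le a\le1),$$
*so that $\mathbb P(K_a)=a$. For odd $n$, the only solution is $X_k=K_{\sqrt c}$. For even $n$, the solutions are exactly $(K_a,K_{c/a},\dots,K_a,K_{c/a})$ with $a\in[c,1]$.*

*Proof.* We begin with part 3. For any solution, let $e_k=\mathbb P[C(1-X_k)]=c-x_{k-1}x_k$. By (2), $e_k=(1-x_k)e_{k+1}$. Going round the circle and using $x_k>0$, we find $e_k=0$. Thus $X_k=1$ on $C$ and $x_kx_{k+1}=c$ for all $k$. This settles the case $c=1$.

Let $c<1$. The previsions alternate between $a$ and $c/a$ for some $a\in[c,1]$, and $a=\sqrt c$ if $n$ is odd. On $\overline C$, the cyclic linear system $X_k=x_k(1-X_{k+1})$ has exactly one solution, because $\prod_kx_k<1$. A direct computation gives $C|K_a=K_{c/a}$. So the listed families are solutions, and there are no others.

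For part 1, the case $n=1$ is covered by part 3. Let $n\ge2$. Let $\mathcal K$ be the set of $[0,1]$-valued quantities $X$ which are constant on the constituents generated by the $C_k$ and satisfy
$$\mathbb P(C_nX)\ge P(C_1C_2)\,P(C_1C_n).$$
This set is compact and convex, and it contains the constant $1$. By Remark 2, the map $X\mapsto X_1=\langle C_1,\dots,C_n;X\rangle$ is defined and continuous on $\mathcal K$. It maps $\mathcal K$ into itself, since $X_1\ge x_1C_1\ge P(C_1C_2)\,C_1$. Brouwer's fixed point theorem provides a solution.

For part 2, take two solutions whose previsions are all at least $\frac12+\gamma$, with $\gamma>0$. Going round the circle $m$ times and applying Theorem 1, we get
$$\|X_1-Y_1\|\le3e^{-\gamma V_m/40}\|X_1-Y_1\|.$$
Here $V_m\to\infty$, because the consequents are not all equal. Hence $X_1=Y_1$, and the two solutions coincide. The last assertion follows from $x_k\ge P(C_kC_{k+1})$. ∎

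**Remark 4.** For $n=1$ and $P(C)>0$, Curry's conditional $X=C|X$ has exactly one solution, with prevision $x=\sqrt{P(C)}$. Modus ponens, with $X$ as both premises, gives $P(C)\ge x^2$ by (3), and this bound is attained. So the self-application of modus ponens remains valid, but it excludes no positive value of $P(C)$. The numerical equation $x=c/x$ is the same one that arises for Curry's sentence under the Goguen implication of fuzzy logic.

## 5 Nested conditionals without the lower bound

We now show that the picture changes completely when consecutive consequents may be nearly incompatible. The construction stores the successive powers of a number on events of very small probability. The three outermost conditionals then form a weighted average of these powers.

**Lemma 1.** *Let $\frac12\le p<1$, let $g:[0,\frac14]\to[0,p]$ be continuous, and let $0<\delta<1$. There exist a finite partition $\Pi$ with positive probabilities, two distinct elements $B,G$ of $\Pi$, and unions $C_1,\dots,C_n$ of elements of $\Pi$ with the following properties, where $\tau(X)=\mathbb P(GX)/P(G)$.*

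*(a) For all $k$, $B\subseteq C_k$ and $P(C_k)>1-p$. Moreover, $P(C_2\triangle C_3)>0$, $P(B)<\delta$, and $|P(C_3)-p|<\delta$.*

*(b) Under any coherent extension of $P$, let $X$ be an antecedent with $\mathbb P(X)\ge\delta$, and put $t=\tau(X)$. Then $X_1=\langle C_1,\dots,C_n;X\rangle$ is defined, and both $\mathbb P(X_1)$ and $\tau(X_1)$ differ from $g(t(1-t))$ by less than $\delta$.*

*Proof.* Bernstein's theorem [11] states that $\sum_j\varphi(j/N)\binom Njz^j(1-z)^{N-j}$ converges uniformly to $\varphi(z)$ for every continuous $\varphi$ on $[0,1]$. Apply it to a continuous $\varphi:[0,1]\to[0,1]$ with $\varphi(v/(1+v))=g(v)/p$ for $v\in[0,\frac14]$. After a small change of the coefficients, we obtain $N$ and $a_0,\dots,a_N\in(0,1)$ such that
$$b(v)=\frac1{(1+v)^N}\sum_{j=0}^Na_j\binom Njv^j$$
satisfies $|p\,b(v)-g(v)|<\delta/2$ on $[0,\frac14]$.

Let $\Pi$ consist of $M_1,M_2,G,B$ and $R_j^+,R_j^-$ for $0\le j\le N$. Put $R_j=R_j^+\vee R_j^-$, $R=\bigvee_jR_j$, and $R^+=\bigvee_jR_j^+$. For small $\eta>0$, assign
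$$P(G)=\eta,\qquad P(B)=\eta^{2N+3},\qquad P(R_j)=\binom Nj\eta^{2N+2-2j},\qquad P(R_j^+)=a_jP(R_j),$$
$$P(M_1)=p-\eta-\tfrac12P(B),\qquad P(M_2)=1-p-P(R)-\tfrac12P(B).$$
Let $n=2N+6$, and define
$$C_3=M_1\vee G\vee B,\qquad C_2=M_2\vee R\vee B,\qquad C_1=C_3\vee R^+,$$
$$C_{2j+4}=\overline{G\vee R_j}\quad(0\le j\le N),\qquad C_k=\overline G\quad\text{for the other }k\ge4.$$
Then $P(C_3)=p+\frac12P(B)$ and $P(C_2)=1-p+\frac12P(B)$. So (a) holds for small $\eta$.

We prove (b) by following the chain from the inside out. The constants in $O(\cdot)$ depend only on $N$, $p$, and $\delta$, and we put $v=t(1-t)$.

*Step 1: the previsions $x_n,\dots,x_4$.* Since $P(R)=O(\eta^2)$, for $4\le k\le n$ we have
$$(1-x_k)\,x_{k+1}=\mathbb P(\overline C_kX_{k+1})=\eta\,\tau(X_{k+1})+O(\eta^2).$$
Starting from $x_{n+1}\ge\delta$, we get $1-x_k=O(\eta)$ for these $k$. In particular $x_n>0$, and the chain is defined by Remark 2.

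By (2), $\tau(X_k)=1-\tau(X_{k+1})+O(\eta)$. Hence the numbers $\tau(X_k)$ alternate between $t$ and $1-t$, up to $O(\eta)$. Therefore
$$(1-x_k)(1-x_{k+1})=\eta^2\big(v+O(\eta)\big)\qquad(4\le k\le n-2).\tag{11}$$

*Step 2: the values of $X_4$.* The event $R_j$ is contained in each of $C_4,\dots,C_n$ except $C_{2j+4}$. So on $R_j$ we have $X_{2j+5}=1-O(\eta)$, and then $X_{2j+4}=O(\eta)$. By (2) and (11),
$$1-X_4=(1-X_{2j+4})\prod_{k=4}^{2j+3}(1-x_k)=\eta^{2j}\big(v^j+O(\eta)\big)\quad\text{on }R_j.$$
On $M_1\vee M_2$ we have $1-X_4\le\prod_{k=4}^n(1-x_k)=O(\eta^{2N+3})$.

*Step 3: the three outermost conditionals.* Since $x_4=1-O(\eta)$, we have $x_3=p+O(\eta)$. By (2),
$$X_3=\begin{cases}\eta^{2j}\big(p\,v^j+O(\eta)\big)&\text{on }R_j,\\ O(\eta^{2N+3})&\text{on }M_2,\\ 1-O(\eta)&\text{on }M_1.\end{cases}$$
As $C_1C_2=R^+\vee B$, it follows that
$$\mathbb P(C_2X_3)=\eta^{2N+2}\big(p(1+v)^N+O(\eta)\big),$$
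$$\mathbb P(C_1C_2X_3)=\eta^{2N+2}\big(p(1+v)^Nb(v)+O(\eta)\big),$$
and $\mathbb P[C_1(1-X_3)]=O(\eta)$. Formula (4) now gives $x_1=p\,b(v)+O(\eta)$.

Finally, $G\subseteq\overline C_2$. So on $G$ we have $|X_1-x_1|\le X_2\le x_2=O(\eta)$, and hence $\tau(X_1)=x_1+O(\eta)$. This proves (b) for small $\eta$. ∎

The next result shows that every continuous function is, approximately, the rule which propagates the prevision of the innermost antecedent to the whole conditional. No independence between the antecedent and the consequents is required.

**Theorem 4.** *Let $f:[0,1]\to[0,1]$ be continuous and $\varepsilon>0$. There exist a probability $P$ on a finite algebra and events $E_1,\dots,E_r$ in it, with $P(E_1\cdots E_r)>0$, such that under every coherent extension of $P$*
$$\big|\,\mathbb P\langle E_1,\dots,E_r;X\rangle-f(\mathbb P(X))\,\big|<\varepsilon$$
*for all antecedents $X$ with $\mathbb P(E_rX)>0$.*

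*Proof.* We first examine the effect of using a consequent $D$ twice. Let $Z$ be an antecedent with $\mathbb P(DZ)>0$. Put $Z'=D|Z$ and $Z''=D|Z'$, and denote the three previsions by $z,z',z''$. By (4),
$$z''=z+\mathbb P[D(1-Z)],\qquad\text{so that}\quad z\le z''\le z+P(D).\tag{12}$$
On $\overline D$ we have $Z''=z''(1-Z')$ and $Z'\le z'$, while $z'z''\le P(D)$ by (3). Thus $z''-P(D)\le Z''\le z''$ on $\overline D$, and so
$$|Z''-z|\le P(D)\quad\text{on }\overline D.\tag{13}$$

Choose $p\in[\frac12,1)$ with $1-p<\varepsilon/2$. For $s\in[0,1]$ put $u=s+p(1-s)$. The map $s\mapsto u(1-u)$ is continuous and strictly decreasing. Hence there is a continuous $g:[0,\frac14]\to[0,p]$ with $g(u(1-u))=\min\{f(s),p\}$ for all $s$.

Apply Lemma 1 with a small $\delta$, and let $E_1,\dots,E_r$ be the list
$$C_1,\dots,C_n,\ B,B,\ C_3,C_3,\ B,B.$$
All these events contain $B$, so the chain is defined by Remark 2.

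Let $s=\mathbb P(X)$. In the following estimates the constants are absolute. By (13), the innermost pair $B,B$ turns $X$ into a quantity equal to $s+O(\delta)$ on $\overline B$. By (12), the pair $C_3,C_3$ turns this into a quantity of prevision $u+O(\delta)$. By (12) and (13), the next pair $B,B$ produces an antecedent $Z$ with $\mathbb P(Z)=u+O(\delta)$ and $\tau(Z)=u+O(\delta)$.

Since $u\ge1/2$, Lemma 1(b) applies to $Z$ when $\delta$ is small. The function $g$ is uniformly continuous and does not depend on $\delta$. So, for small $\delta$, the final prevision is within $\varepsilon/2$ of $\min\{f(s),p\}$, uniformly in $X$. It is therefore within $\varepsilon$ of $f(s)$. ∎

We finally show that, in Theorems 2 and 3, the lower bound $1/2$ cannot be moved from $P(C_kC_{k+1})$ to $P(C_k)$.

**Theorem 5.** *Each of the following properties is realized by some events $C_1,\dots,C_n$, not all equal up to null events, with $P(C_k)>1/2$ for all $k$ and $P(C_1\cdots C_n)>0$.*

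1. *For prescribed distinct $t_1,\dots,t_q\in(0,\frac12)$ and $\varepsilon>0$, the circle has $q$ distinct solutions, the $i$-th of which satisfies $|x_1-t_i|<\varepsilon$.*
2. *Extend the sequence with period $n$. For every set $T$ of positive integers there is $t\in(0,1)$ such that, if $P(A)=t$ and $A$ is stochastically independent of the constituents generated by the $C_k$, then for all $m\ge1$*
$$\mathbb P\langle C_1,\dots,C_{mn};A\rangle\ \begin{cases}>0.28&\text{if }m\in T,\\ <0.22&\text{if }m\notin T.\end{cases}$$
*In particular, the regress is not determinate, although the series in (9) diverges.*

*Proof.* Given a continuous $h:[0,\frac12]\to[0,\frac12]$, apply Lemma 1 with $p=1/2$ and with $g$ defined by $g(t(1-t))=h(t)$ for $t\in[0,\frac12]$. By (a), the consequents have the stated probabilities and are not all equal. Write $\Phi(X)=\langle C_1,\dots,C_n;X\rangle$. Whenever $\mathbb P(X)\ge\delta$ and $\tau(X)\le1/2$, we have
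$$|\mathbb P(\Phi(X))-h(\tau(X))|<\delta,\qquad|\tau(\Phi(X))-h(\tau(X))|<\delta.\tag{14}$$

For part 1, choose $\delta<\varepsilon$ so that the intervals $I_i=[t_i-\delta,t_i+\delta]$ are disjoint and contained in $[\delta,\frac12]$. Choose $h$ equal to $t_i$ on $I_i$.

Let $\mathcal K_i$ be the set of $[0,1]$-valued quantities $X$ which are constant on the elements of $\Pi$ and satisfy $\mathbb P(X)\in I_i$ and $\tau(X)\in I_i$. These sets are nonempty, compact, convex, and pairwise disjoint. By (14), the continuous map $\Phi$ sends each $\mathcal K_i$ into itself. Brouwer's theorem gives a fixed point in each of them.

For part 2, we use the standard interval-covering argument of one-dimensional dynamics. Take $\delta=0.01$, and choose $h$ with values in $[0.05,0.45]$ such that
$$h(0.1)=h(0.4)=0.05,\qquad h(0.2)=h(0.3)=0.45.$$
Let $L_m=[0.3,0.4]$ if $m\in T$, and $L_m=[0.1,0.2]$ for all other $m\ge0$. By Remark 1, we may replace $A$ by the constant $t$. Put $\tau_m(t)=\tau(\Phi^m(t))$.

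We construct closed intervals $J_0\supseteq J_1\supseteq\cdots$ such that, on $J_m$, the quantity $\Phi^m(t)$ is defined, depends continuously on $t$, and has prevision at least $\delta$, and such that $\tau_m(J_m)=L_m$. Start with $J_0=L_0$.

Given $J_m$, formula (14) shows that $\Phi^{m+1}(t)$ has prevision greater than $0.04$ on $J_m$. It also shows that the continuous function $\tau_{m+1}$ takes on $J_m$ a value below $0.06$ and a value above $0.44$. So $\tau_{m+1}$ maps some closed subinterval $J_{m+1}$ onto $L_{m+1}$.

Choose $t\in\bigcap_mJ_m$. For every $m\ge1$ we have $\tau_m(t)\in L_m$, and $|\mathbb P(\Phi^m(t))-\tau_m(t)|<0.02$ by (14). This gives the stated bounds. ∎

## 6 Concluding Remarks

We repeated without end the substitution on which the generalized probabilistic modus ponens rests. When $\inf_kP(C_kC_{k+1})>1/2$, the innermost antecedent keeps an influence in exactly one situation: the changes between consecutive consequents have summable probabilities, and the probability of the consequents does not tend to $1$. Under the same hypothesis, the only circles with more than one solution are the even circles with a single consequent of probability less than $1$. Without the hypothesis, nested conditionals can approximate any continuous propagation rule.

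We have not shown that $1/2$ is the best lower bound for $P(C_kC_{k+1})$. Let $\theta^*$ be the infimum of the numbers $\theta$ such that (9) and $\inf_kP(C_kC_{k+1})>\theta$ together imply determinacy. Theorems 2 and 5 give $0<\theta^*\le1/2$, and the exact value remains open. It also remains to treat antecedents of prevision zero, and consequents which are themselves conditional events.
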